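# The Price of Dropping Lipschitz Continuity in Nonconvex Composition Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced algorithms for minimizing $f(g(x))+r(x)$, including the momentum method MVRC of Chen and Zhou, assume that $f$ and $g$ are Lipschitz as well as smooth. Standard applications violate this assumption. We determine the sample complexity, up to constant factors, for all Lipschitz constants in $[1,\infty]$. The online rate $\epsilon^{-3}$ becomes $\epsilon^{-5}$ if $f$ is not Lipschitz. It becomes $\epsilon^{-5}$ or $\epsilon^{-6}$ if $g$ is not, according to whether $f$ is known or sampled, and $\epsilon^{-7}$ if neither is. For a known $f$ and an average of $n$ inner mappings, the rate $\sqrt n\epsilon^{-2}$ becomes $\sqrt n\epsilon^{-3}$, $n^{3/4}\epsilon^{-2}$ and $\sqrt n\epsilon^{-4}$, respectively. With $q$ smooth levels, the online exponent is exactly $2^{q+1}-1$. The lower bounds hold for all randomized algorithms, and one momentum algorithm attains all of them.

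## 1 Introduction

We study the composition problem
$$\min_{x\in\mathbb R^d}\Phi(x)=F(x)+r(x),\qquad F(x)=f(g(x)),\tag{P}$$
where $g=\mathbb E_\xi g_\xi$ maps $\mathbb R^d$ to $\mathbb R^p$, $f=\mathbb E_\eta f_\eta$ is real-valued, and $r$ is convex. As in Chen and Zhou [1], $(\mathbb E^2)$ denotes the online problem, and $(\Sigma^2)$ denotes the case where $\xi$ and $\eta$ are uniform on $n$ and $N$ indices. In the variants $(\mathbb E^1)$ and $(\Sigma^1)$, the function $f$ is known and only evaluations of the inner mappings are counted.

The MVRC algorithms of [1] find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3})$ samples online and with $\mathcal O(N+n+\sqrt{\max\{N,n\}}\,\epsilon^{-2})$ samples for finite sums. Like the earlier analyses [2, 3], theirs requires every $f_\eta$ to be $l_f$-Lipschitz and every $g_\xi$ to be $l_g$-Lipschitz on the whole space.

The first experiment in [1] falls outside this class. It is the portfolio problem with
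$$f(y)=-y_1-\lambda(y_1^2-y_2),\qquad g_i(x)=\big(R_i^\top x,\,(R_i^\top x)^2\big).$$
Both maps are quadratic, so they are smooth but not Lipschitz. The value function approximation example in [1] also has a quadratic outer function. Without composition, variance reduction needs no Lipschitz continuity [6], so one may hope that the assumption is only a convenience. This leads to three questions.

- *Do the rates of [1] survive if either Lipschitz assumption is removed?*
- *If they do not, what are the exact rates, and do the two assumptions have the same price?*
- *When both constants are finite, how far can the dependence on them be improved?*

### 1.1 Our Contributions

We normalize the other problem constants to one. The complexity then depends on $l_f,l_g\in[1,\infty]$ only through
$$G=\min\{l_g,\ \epsilon^{-1}\},\qquad \Lambda=\min\{l_f,\ G\epsilon^{-1}\}.\tag{1}$$
Table 1 gives the result. Every entry is both an upper bound (Theorem 1) and a lower bound (Theorem 2), with no logarithmic gap.

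**Table 1.** Sample complexity up to universal constants. The finite-sum rows assume $\max\{n,N\}\le c\epsilon^{-2}$ for a universal $c>0$.

| Problem | General $l_f,l_g$ | $l_f=l_g=1$ | $l_f=\infty$, $l_g=1$ | $l_f=1$, $l_g=\infty$ | $l_f=l_g=\infty$ |
|---|---|---|---|---|---|
| $(\mathbb E^1)$ | $(\Lambda^2+G^2)\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-5}$ | $\epsilon^{-5}$ | $\epsilon^{-7}$ |
| $(\mathbb E^2)$ | $(\Lambda^2+G^3)\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-5}$ | $\epsilon^{-6}$ | $\epsilon^{-7}$ |
| $(\Sigma^1)$ | $\sqrt n\Lambda\epsilon^{-2}+n^{3/4}\sqrt G\epsilon^{-3/2}$ | $\sqrt n\epsilon^{-2}$ | $\sqrt n\epsilon^{-3}$ | $n^{3/4}\epsilon^{-2}$ | $\sqrt n\epsilon^{-4}$ |
| $(\Sigma^2)$ | previous row $+\ \sqrt NG^2\epsilon^{-2}$ | $\sqrt{n+N}\epsilon^{-2}$ | $\sqrt n\epsilon^{-3}$ | $\sqrt N\epsilon^{-4}$ | $\sqrt{n+N}\epsilon^{-4}$ |

The column $l_f=l_g=1$ confirms that the rates of [1] are optimal under their assumptions. The last three columns show that neither Lipschitz assumption can be removed.

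The dependence on finite constants can be improved. The guarantees of MVRC-1 are $\mathcal O(n+\sqrt n(l_g^2+l_f)\epsilon^{-2})$ and $\mathcal O((l_g^2+l_f)(l_g+l_f)\epsilon^{-3})$. Even after replacing $(l_g,l_f)$ by $(G,\Lambda)$, they give $\sqrt n\epsilon^{-4}$ and $\epsilon^{-6}$ when only $f$ is Lipschitz. The optimal rates there are $n^{3/4}\epsilon^{-2}$ and $\epsilon^{-5}$.

We also prove two extensions. If the variances are bounded only at the initial point, the online complexity without Lipschitz continuity is $\Theta(\epsilon^{-8})$. For $q$ smooth levels with bounded variances, it is $\Theta(\epsilon^{-(2^{q+1}-1)})$, whereas Lipschitz levels allow $\mathcal O(\epsilon^{-3})$ at every fixed depth [3].

### 1.2 Related works

**Composition algorithms:** Stochastic compositional gradient descent is due to [5]. SPIDER [6] was adapted to compositions in [2, 3], and we take our momentum step from [1]. The first-order correction in our value estimator comes from Zhang and Xiao [4], who obtain $\mathcal O(n+n^{4/5}\epsilon^{-2})$ and $\mathcal O(\epsilon^{-5})$ for a nonsmooth convex Lipschitz $f$ and a Lipschitz $g$. Variance reduction along a binary tree comes from private optimization [11, 12].

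**Lower bounds:** For single-level problems, the lower bound is $\Omega(\epsilon^{-2})$ with exact gradients [7] and $\Omega(\epsilon^{-3})$ under mean-square smoothness [8]. Peng, Tang and Jia [9] recently proved $\Omega(\sqrt n\epsilon^{-2})$ for individually smooth finite sums. Our base instance borrows flat thresholds and clipping from [7], noise confined to one stage from [8], and the spreading of a hidden direction over all components from [9].

The closest work in spirit is [10]. It shows that variance growing with the distance from the initial point raises the single-level, mean-square smooth complexity to $\epsilon^{-4}$. In Theorem 2 all variances stay bounded, and the composition itself amplifies the noise. We know of no earlier tight bounds for smooth nonconvex compositions without Lipschitz continuity.

## 2 Momentum with Tree-based Variance Reduction for Solving Non-Lipschitz Problems

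### 2.1 Algorithm Design

A *schedule* is a pair $(b,\tau)$, where $\tau$ is a power of two. It prescribes the batch at iteration $t$ as follows.

- If $\tau$ divides $t$, the batch has $b$ independent samples. For a finite sum, it is the whole index set.
- Otherwise let $2^j$ be the largest power of two dividing $t$. We call $j$ the *level* of $t$ and $t^-=t-2^j$ its *parent*. The batch has $b_j=\lfloor b(2^j/\tau)^{3/2}\rfloor$ independent samples.

We write $\operatorname{avg}$ for the batch average, which is zero for an empty batch. The inner mapping uses a schedule $(b,\tau)$, and the outer function uses a schedule $(b',\tau')$. Let $\Pi$ be the projection onto the ball of radius $7\Lambda$ about the origin.

**Algorithm 1.** Set $L=9G^2+7\Lambda$, $\beta=1/(4L)$ and $T=\lceil L\epsilon^{-2}\rceil$. Choose $\alpha\in(0,1]$ and $\lambda\in[\beta,(1+\alpha)\beta]$, and let $y_0=x_0$. For $t=0,\dots,T-1$:

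1. Set $z_t=(1-\alpha)y_t+\alpha x_t$.
2. If $\tau\mid t$, set $\widetilde g_t=\operatorname{avg}g_\xi(z_t)$ and $\widetilde g'_t=\operatorname{avg}g'_\xi(z_t)$. Otherwise, with $\Delta_t=z_t-z_{t^-}$, set
$$\widetilde g'_t=\widetilde g'_{t^-}+\operatorname{avg}\big[g'_\xi(z_t)-g'_\xi(z_{t^-})\big],$$
$$\widetilde g_t=\widetilde g_{t^-}+\widetilde g'_{t^-}\Delta_t+\operatorname{avg}\big[g_\xi(z_t)-g_\xi(z_{t^-})-g'_\xi(z_{t^-})\Delta_t\big].$$
3. If $f$ is known, set $\widetilde f'_t=\nabla f(\widetilde g_t)$. If it is sampled, set $\widetilde f'_t=\operatorname{avg}\nabla f_\eta(\widetilde g_t)$ when $\tau'\mid t$, and otherwise set
$$\widetilde f'_t=\widetilde f'_{t^-}+\operatorname{avg}\big[\nabla f_\eta(\widetilde g_t)-\nabla f_\eta(\widetilde g_{t^-})\big].$$
4. Set $\widetilde\nabla_t=(\widetilde g_t')^{\top}\Pi(\widetilde f'_t)$ and $\widetilde x_{t+1}=\operatorname{prox}_{\lambda r}(x_t-\lambda\widetilde\nabla_t)$.
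5. With $\theta_t=\min\{\epsilon\lambda/\|\widetilde x_{t+1}-x_t\|,\ 1/2\}$, set
$$x_{t+1}=x_t+\theta_t(\widetilde x_{t+1}-x_t),\qquad y_{t+1}=z_t+\tfrac\beta\lambda(x_{t+1}-x_t).$$

Output $z_\zeta$, where $\zeta$ is uniform on $\{0,\dots,T-1\}$.

The iterate updates are those of MVRC-2, with one proximal mapping per iteration. Only the estimators change.

### 2.2 Convergence Analysis in Nonconvex Optimization

Matrix norms are spectral unless stated otherwise.

**Assumption 1 (Smoothness).**

1. Every $\nabla f_\eta$ is $1$-Lipschitz, and $\|\nabla f(g(x_0))\|\le1$.
2. Every $g'_\xi$ is $1$-Lipschitz, every $g'_\xi-g'$ is $1$-Lipschitz in the Frobenius norm, and $\|g'(x_0)\|\le1$.
3. The function $r$ is closed and convex, and $\Phi(x_0)-\inf\Phi\le1$.

**Assumption 2 (Online problems only).** At every point, the variances of $g_\xi$, of $g'_\xi$ in the Frobenius norm, and of $\nabla f_\eta$ are at most $1$.

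**Assumption 3.** Every $f_\eta$ is $l_f$-Lipschitz and every $g_\xi$ is $l_g$-Lipschitz, where $l_f,l_g\in[1,\infty]$. An infinite constant imposes no condition.

Jacobian noise is measured in the Frobenius norm because dimension-free variance identities need an inner product; see [13]. Other fixed constants in place of $1$ affect only constant factors, by rescaling.

**Evaluation metric:** A point $x$ is $\epsilon$-accurate if $\mathbb E\|\mathcal G_\lambda(x)\|\le\epsilon$, where $\lambda$ is the stepsize and
$$\mathcal G_\lambda(x)=\lambda^{-1}\big(x-\operatorname{prox}_{\lambda r}(x-\lambda\nabla F(x))\big).$$
One call returns $(g_\xi(x),g'_\xi(x))$ or $(f_\eta(y),\nabla f_\eta(y))$, and the sample complexity is the number of calls. Unless stated otherwise, $\mathcal O$, $\Omega$ and $\Theta$ hide universal constants.

**Theorem 1 (Upper bounds).** *Let Assumptions 1–3 hold and let $\epsilon\le1$. With the schedules in Appendix B, Algorithm 1 satisfies $\mathbb E\|\mathcal G_\lambda(z_\zeta)\|=\mathcal O(\epsilon)$. Its sample complexity is*

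- *$\mathcal O\big(n+\sqrt n\Lambda\epsilon^{-2}+n^{3/4}\sqrt G\epsilon^{-3/2}\big)$ for $(\Sigma^1)$;*
- *the same plus $\mathcal O\big(N+\sqrt NG^2\epsilon^{-2}\big)$ for $(\Sigma^2)$;*
- *$\mathcal O\big((\Lambda^2+G^2)\epsilon^{-3}\big)$ for $(\mathbb E^1)$;*
- *$\mathcal O\big((\Lambda^2+G^3)\epsilon^{-3}\big)$ for $(\mathbb E^2)$.*

Running the algorithm with a small constant multiple of $\epsilon$ gives an $\epsilon$-accurate point within the same bounds.

## 3 Lower Bounds for Non-Lipschitz Problems

### 3.1 Instance Design

In the formula $\nabla F=g'^\top\nabla f(g)$, an error in $g'$ is multiplied by $\nabla f$, and an error in $g$ or $\nabla f$ is multiplied by $g'$. A ramp of slope $\epsilon$ and length $1/\epsilon$ uses only a constant amount of objective value. Along it, smoothness allows $\|g'\|$ to grow to $G$ and $\|\nabla f\|$ to grow to $\Lambda$. We place all approximately stationary points at the end of such a ramp.

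There the algorithm must discover a sequence of directions, each of which is an average over all components. We hide these directions in the inner Jacobians, in the inner values, or in the outer gradients. The three choices give the three terms of Theorem 1.

Hiding in the values needs two length scales. The noise must switch on slowly to keep the $g_i$ smooth, but it must act over a short distance to keep $f$ Lipschitz. Our base instance therefore has a short-range variable $u$ and long-range variables $w_m$.

### 3.2 Complexity Analysis

Algorithms may be randomized and may query any points. They may choose finite-sum indices adaptively and reuse online samples without limit. Our instances have $r\equiv0$, so $\mathcal G_\lambda=\nabla F$ for every $\lambda$. Their dimension depends on the parameters.

**Theorem 2 (Lower bounds).** *There is a universal $c>0$ such that the following holds for all $l_f,l_g\in[1,\infty]$ and $\epsilon\le c$. For finite sums, assume $\max\{n,N\}\le c\epsilon^{-2}$. Every algorithm that returns an $\epsilon$-accurate point on all instances satisfying Assumptions 1–3 has worst-case sample complexity*

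- *$\Omega\big(\sqrt n\Lambda\epsilon^{-2}+n^{3/4}\sqrt G\epsilon^{-3/2}\big)$ for $(\Sigma^1)$;*
- *the same plus $\Omega\big(\sqrt NG^2\epsilon^{-2}\big)$ for $(\Sigma^2)$;*
- *$\Omega\big((\Lambda^2+G^2)\epsilon^{-3}\big)$ for $(\mathbb E^1)$;*
- *$\Omega\big((\Lambda^2+G^3)\epsilon^{-3}\big)$ for $(\mathbb E^2)$.*

In this range the additive terms $n$ and $N$ in Theorem 1 are dominated, so the two theorems match. The analysis of MVRC-2 in [1] also assumes $\max\{n,N\}=\mathcal O(\epsilon^{-2})$.

## 4 Analysis under Local Variance Bounds and for Multiple Levels

The online portfolio problem violates Assumption 2 as well, since its variances grow with $\|x\|$. With bounded returns and after rescaling, it belongs to the following class.

**Theorem 3 (Local variance bounds).** *Let Assumption 1 hold, let $l_f=l_g=\infty$, and require the variance bounds only at $x_0$ and $g(x_0)$. For small $\epsilon$, the sample complexity of both $(\mathbb E^1)$ and $(\mathbb E^2)$ is $\Theta(\epsilon^{-8})$.*

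Next let $f=f^{(q)}\circ\dots\circ f^{(2)}$ be known, so that $F$ has $q\ge2$ levels. In place of item 1 of Assumption 1, assume that each $f^{(j)}$ has a $1$-Lipschitz Jacobian whose norm is at most $1$ at the image of $x_0$ under the preceding levels.

**Theorem 4 (Multiple levels).** *Keep the rest of Assumptions 1 and 2, and assume no Lipschitz continuity. For small $\epsilon$, with constants depending only on $q$, the sample complexity is*

- *$\Theta\big(\sqrt n\,\epsilon^{-2^q}\big)$ for $(\Sigma^1)$ with $n\le c\epsilon^{-2}$;*
- *$\Theta\big(\epsilon^{-(2^{q+1}-1)}\big)$ for $(\mathbb E^1)$.*

*The lower bounds hold even when the outer levels are fixed quadratic maps on $\mathbb R^3$.*

## 5 Conclusion

The Lipschitz assumptions in nonconvex composition optimization are necessary for the known rates, and Table 1 gives the exact cost of removing each of them. The bounds are worst-case statements in high dimension, and they do not imply that a particular application is hard. Our hard outer functions are nonconvex. We have not determined the rates for convex outer functions, under gradient dominance, or for finite sums with far more than $\epsilon^{-2}$ components.

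# Supplemental Materials

## A Auxiliary Lemmas for Proving Theorem 1

**Lemma 1.** *The iterates satisfy $\|z_t-x_t\|\le\epsilon\beta$ and $\|z_t-z_{t'}\|\le|t-t'|\epsilon/L$. All $x_t,z_t$ lie in the ball of radius $2/\epsilon$ about $x_0$. On this ball, $\|g'\|\le3G$, $\|\nabla f(g(\cdot))\|\le7\Lambda$, and $\nabla F$ is $L$-Lipschitz.*

*Proof.* We have $\|x_{t+1}-x_t\|\le\epsilon\lambda\le2\epsilon\beta$ and
$$y_{t+1}-x_{t+1}=(1-\alpha)(y_t-x_t)-(1-\beta/\lambda)(x_{t+1}-x_t).$$
The last term has norm at most $\epsilon(\lambda-\beta)\le\alpha\epsilon\beta$. Induction gives $\|y_t-x_t\|\le\epsilon\beta$, and hence $\|z_t-x_t\|\le\epsilon\beta$. For $t\ne t'$ it follows that $\|z_t-z_{t'}\|\le2\epsilon\beta(|t-t'|+1)\le|t-t'|\epsilon/L$. Also $\|x_t-x_0\|\le2\epsilon\beta T\le1/\epsilon$.

On the ball, $\|g'\|\le\min\{l_g,1+2/\epsilon\}\le3G$. Therefore $\|\nabla f(g(\cdot))\|\le\min\{l_f,1+6G/\epsilon\}\le7\Lambda$, and $\nabla F$ has Lipschitz constant at most $(3G)^2+7\Lambda=L$. ∎

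Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and define the errors
$$E_t=\widetilde g'_t-g'(z_t),\qquad e_t=\widetilde g_t-g(z_t),\qquad e'_t=\widetilde f'_t-\nabla f(\widetilde g_t).$$
Let $\bar E,\bar e,\bar e'$ be the maxima over $t$ of their $\|\cdot\|_2$ norms. Put $\delta=\tau\epsilon/L$ and $\delta'=\tau'\epsilon/L$. Set $\sigma=1$ online and $\sigma=0$ for finite sums.

**Lemma 2.** *The errors satisfy*
$$\bar E=\mathcal O\Big(\frac{\sigma+\delta}{\sqrt b}\Big),\qquad \bar e=\mathcal O\Big(\frac{\sigma+\sigma\delta+\delta^2}{\sqrt b}\Big),\qquad \bar e'=\mathcal O\Big(\frac{\sigma+G\delta'}{\sqrt{b'}}+\bar e\Big).$$
*The numbers of inner and outer calls are $\mathcal O(b+b/(\epsilon\delta))$ and $\mathcal O(b'+b'/(\epsilon\delta'))$.*

*Proof.* Let $d_j=2^j\epsilon/L$ and $\gamma_j=d_j/\sqrt{\max\{1,b_j\}}$. Since $\max\{1,\lfloor s\rfloor\}\ge s/2$,
$$\sum_{2^j<\tau}\gamma_j\le\frac{\sqrt2\,\delta}{\sqrt b}\sum_{2^j<\tau}(2^j/\tau)^{1/4}=\mathcal O(\delta/\sqrt b).\tag{2}$$
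Following parents from any $t$ leads to a multiple of $\tau$ and uses each level at most once. At a multiple of $\tau$, both inner errors are at most $\sigma/\sqrt b$ in $\|\cdot\|_2$.

At level $j$ we have $\|\Delta_t\|\le d_j$. Thus Jacobian differences are at most $d_j$, and Taylor remainders are at most $d_j^2/2$. The batch is independent of the past, so
$$\|E_t-E_{t^-}\|_2\le\gamma_j,\qquad \|e_t-e_{t^-}-E_{t^-}\Delta_t\|_2\le d_j\gamma_j.$$
For an empty batch these inequalities follow directly from the smoothness of $g$. Summing along the parents, and using (2) and $\sum_jd_j\le\delta$, proves the first two bounds.

For the outer error, use $\|\widetilde g_t-\widetilde g_{t'}\|_2\le3G|t-t'|\epsilon/L+2\bar e$. A level with $b'_j\ge1$ contributes at most $(3Gd_j+2\bar e)/\sqrt{b'_j}$. These batch sizes grow geometrically, so the contributions sum to $\mathcal O(G\delta'/\sqrt{b'}+\bar e)$ by (2).

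The levels with empty outer batches are the lowest ones, say $j\le j_0$. They leave $\widetilde f'$ unchanged and together span fewer than $2^{j_0+1}$ iterations. Their total contribution is at most $6Gd_{j_0}+2\bar e$, and $d_{j_0}=\mathcal O(\delta'/\sqrt{b'})$ by (2). Adding the initial error $\sigma/\sqrt{b'}$ proves the third bound.

Each block of $\tau$ iterations uses at most $b+2\sum_j(\tau/2^j)b_j=\mathcal O(b)$ inner calls. There are at most $1+T/\tau=\mathcal O(1+1/(\epsilon\delta))$ blocks. Outer calls are counted in the same way. ∎

## B Proof of Theorem 1

Choose the schedules as follows.

| | Batch size | Target for $\delta$ or $\delta'$ |
|---|---|---|
| Inner, finite sum | $b=n$ | $\min\{\sqrt n\epsilon/\Lambda,\ (\sqrt n\epsilon/G)^{1/2}\}$ |
| Inner, online | $b=\lceil(\Lambda+G)^2\epsilon^{-2}\rceil$ | $1$ |
| Outer, finite sum | $b'=N$ | $\sqrt N\epsilon/G^2$ |
| Outer, online | $b'=\lceil G^2\epsilon^{-2}\rceil$ | $1/G$ |

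Every target is at least $\epsilon/L$, so a power of two realizes it within a factor of two. Lemma 2 gives the stated sample counts and
$$\bar E=\mathcal O(\epsilon/\Lambda),\qquad \bar e+\bar e'=\mathcal O(\epsilon/G).\tag{3}$$
We have
$$\widetilde\nabla_t-\nabla F(z_t)=E_t^\top\Pi(\widetilde f'_t)+g'(z_t)^\top\big(\Pi(\widetilde f'_t)-\nabla f(g(z_t))\big).$$
By Lemma 1, $\Pi$ fixes $\nabla f(g(z_t))$. Hence
$$\mathbb E\|\widetilde\nabla_t-\nabla F(z_t)\|\le7\Lambda\bar E+3G(\bar e'+\bar e)=\mathcal O(\epsilon).\tag{4}$$
The same bound holds with $\nabla F(x_t)$, because $L\|z_t-x_t\|\le\epsilon/4$.

Let $D_t=\|\widetilde x_{t+1}-x_t\|/\lambda$. Optimality of the proximal step gives
$$r(\widetilde x_{t+1})-r(x_t)\le-\lambda D_t^2-\langle\widetilde\nabla_t,\widetilde x_{t+1}-x_t\rangle.$$
Moreover, $\|x_{t+1}-x_t\|=\lambda\min\{\epsilon,D_t/2\}$ and $L\lambda\le1/2$. Convexity of $r$ and smoothness of $F$ on the ball therefore yield
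$$\Phi(x_{t+1})-\Phi(x_t)\le-\lambda D_t\min\{\epsilon,D_t/2\}+\lambda\epsilon\|\widetilde\nabla_t-\nabla F(x_t)\|+\lambda\epsilon^2/4.$$
Use $D\min\{\epsilon,D/2\}\ge\epsilon D-\epsilon^2/2$, take expectations and sum over $t$. This gives
$$\mathbb ED_\zeta\le\frac1{\lambda\epsilon T}+\mathcal O(\epsilon)=\mathcal O(\epsilon).$$
Finally, the proximal mapping is nonexpansive, so
$$\|\mathcal G_\lambda(z_t)\|\le D_t+2\|z_t-x_t\|/\lambda+\|\widetilde\nabla_t-\nabla F(z_t)\|.$$
Lemma 1 and (4) complete the proof. ∎

## C Auxiliary Lemmas for Proving Theorem 2

We call a map *$s$-smooth* if its derivative is $s$-Lipschitz. We use three elementary functions.

- The step $S(s)$ equals $0$ for $s\le0$, $3s^2-2s^3$ on $[0,1]$, and $1$ for $s\ge1$. It is $6$-smooth, with $0\le S'\le3/2$ and $(S')^2\le12S$.
- The function $h(x)=\sqrt{1+\|x\|^2}$ is convex. Its gradient is $\rho(x)=x/h(x)$, and $\|\nabla^2h\|\le1/h$.
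- The clip $\psi_R(x)$ equals $x$ for $\|x\|\le R$ and $(2R-R^2/\|x\|)\,x/\|x\|$ otherwise. It is bounded by $2R$, $1$-Lipschitz and $\mathcal O(1/R)$-smooth. Its Jacobian is symmetric, and both $\psi_R(x)$ and $\psi_R'(x)x$ are positive multiples of $x$. Also $\psi_{sR}(sx)=s\psi_R(x)$ for $s>0$.

**The base instance.** Put $a=6000$, and let $K_0\ge a$ be a sufficiently large universal constant. Fix $K\ge K_0$ and integers $n\ge1$, $M\ge2$.

A *table* consists of vectors $V_{i,m}\in\mathbb R^D$ for $i\le n$ and $m\le M$. Write $\bar V_m=\frac1n\sum_iV_{i,m}$ and $v_m=\bar V_m/\|\bar V_m\|$. The table is *regular* if, for all $i$ and $m$,
$$0.99\le\|\bar V_m\|\le1.01,\qquad\|V_{i,m}\|\le2\sqrt n,\qquad V_{i,1}=\bar V_1.$$

The variable is $x=(u,w_1,\dots,w_M)\in(\mathbb R^D)^{M+1}$. The progress of stage $m$ is
$$\varphi_m=\langle v_m,w_m\rangle-h(w_m)/2.$$
Let $\mathcal C_m\subset\mathbb R^M$ be the convex set on which $\varphi_m\le K$ and $\varphi_j\ge2K$ for all $j<m$. Define
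$$\pi_m=1-S\big(9\operatorname{dist}(\varphi,\mathcal C_m)^2/K^2\big),\qquad\Gamma_m=S\big(10\langle v_m,\psi_a(u)\rangle/a-1\big).$$
The sets $\mathcal C_m$ are at mutual distance at least $K$, and $\pi_m$ vanishes at distance $K/3$ or more from $\mathcal C_m$. Hence every point has a neighborhood on which at most one $\pi_m$ is nonzero.

Let $P(s)=\int_{-\infty}^s(S(s')-S(s'-3K))\,ds'$. Then $0\le P\le3K$ and $0\le P'\le1$, with $P'=1$ on $[1,3K]$. Set
$$Q(x)=4a\,h(u/a)+\tfrac14\sum_mh(w_m),\qquad A(x)=Q(x)-\sum_mP(\varphi_m+2\pi_m\Gamma_m),$$
$$s_i(x)=\sum_m\pi_mV_{i,m},\qquad H_i(x)=A(x)-\langle s_i(x),\psi_a(u)\rangle.$$
Let $\bar s$ and $H$ be the averages of $s_i$ and $H_i$ over $i$.

**Lemma 3.** *For a regular table, the following hold.*

1. *$A$ and $H$ are $\mathcal O(\sqrt M)$-Lipschitz and $\mathcal O(1)$-smooth.*
2. *Each $s_i$ is bounded by $2\sqrt n$. In the Frobenius norm, its Jacobian is $\mathcal O(\sqrt n/K)$ and is $\mathcal O(\sqrt n/K^2)$-Lipschitz. Near $x=0$ we have $s_i=\bar s$.*
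3. *$H_i-H$ is bounded by $\mathcal O(\sqrt n)$, and is $\mathcal O(\sqrt n)$-Lipschitz and $\mathcal O(\sqrt n)$-smooth.*
4. *$A$ and $H$ are $\mathcal O(M)$ at $0$ and are at least $\|x\|/4-\mathcal O(KM)$ everywhere. Moreover,*
$$\langle\nabla H(x),x\rangle\ge H(x)-\mathcal O(KM).\tag{5}$$

*Proof.* The squared distance to a closed convex set is $2$-smooth. Thus $\pi_m$, as a function of $\varphi$, is $9/K$-Lipschitz and $\mathcal O(K^{-2})$-smooth. Its partial derivative in $\varphi_j$ vanishes unless $K\le\varphi_j\le2K$. In that range $\|w_j\|\ge K$, so $\|\nabla^2\varphi_j\|\le1/K$. The map $w\mapsto\varphi$ is block separable and $3/2$-Lipschitz. Hence $\pi_m$ is $\mathcal O(1/K)$-Lipschitz and $\mathcal O(K^{-2})$-smooth in $x$ as well.

Locally only one $\pi_m$ is nonzero, and $\pi_1=1$ near $0$. This proves items 2 and 3. Locally, $A$ and $H$ are block separable sums plus at most two further terms, and each term is $\mathcal O(1)$-Lipschitz and $\mathcal O(1)$-smooth. This proves item 1.

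For item 4, note that $A(0)=H(0)=Q(0)=\mathcal O(M)$ and $Q\ge\|x\|/4$. Both $A-Q$ and $H-Q$ are $\mathcal O(KM)$. Convexity gives $\langle\nabla Q,x\rangle\ge Q-Q(0)$, so it remains to bound $\langle\nabla(H-Q),x\rangle$.

The function $H-Q$ depends only on $\varphi$ and $\psi_a(u)$. Its derivative in $\varphi_m$ is $\mathcal O(1)$ and vanishes unless $-2\le\varphi_m\le3K+1$. Also
$$\langle\nabla\varphi_m,w_m\rangle=\varphi_m+\frac1{2h(w_m)},\qquad\|\psi_a'(u)u\|\le a.$$
Therefore $|\langle\nabla(H-Q),x\rangle|=\mathcal O(KM)$, and (5) follows. ∎

**Lemma 4.** *For a regular table, $\|\nabla H(x)\|\le1/200$ implies $\varphi_m\ge2K$ for all $m$.*

*Proof.* Suppose that $m$ is the first index with $\varphi_m<2K$, and let $\mu=P'(\varphi_m+2\pi_m\Gamma_m)$. The terms of $\nabla_{w_m}H$ that contain a derivative of some $\pi_j$ total $\mathcal O(a/K)$. This is at most $1/200$ for large $K_0$. Hence
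$$\big\|(\tfrac14+\tfrac\mu2)\rho(w_m)-\mu v_m\big\|\le0.01.\tag{6}$$
Since $\|\rho\|<1$, this excludes $\mu=1$. As $\varphi_m+2<3K$, we must have $\varphi_m+2\pi_m\Gamma_m<1$. In particular $\varphi\in\mathcal C_m$, so $\pi_m=1$ and $\bar s=\bar V_m$. We reach a contradiction by showing that $\varphi_m\ge-1$ and $\Gamma_m=1$.

By (6), $\rho(w_m)$ is within $0.04$ of a nonnegative multiple of $v_m$. We have $\varphi_m=h(w_m)(\langle v_m,\rho(w_m)\rangle-1/2)$. If this is negative, then $\|\rho(w_m)\|\le0.58$. In that case $h(w_m)=(1-\|\rho(w_m)\|^2)^{-1/2}\le1.23$, and $\varphi_m\ge-1.23\cdot0.54>-1$.

The term of $\nabla_uH$ containing $\nabla\Gamma_m$ has norm at most $30/a=1/200$. Thus
$$\|4\rho(u/a)-\psi_a'(u)\bar V_m\|\le0.01.$$
This gives $\|\rho(u/a)\|\le0.255$, so $\|u\|<a$ and $\psi_a$ is the identity near $u$. Then $\langle v_m,u/a\rangle\ge\langle v_m,\rho(u/a)\rangle\ge0.245$, and so $\Gamma_m=1$. ∎

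A *base query* $(i,x)$ returns the values and derivatives of $A$ and $s_i$ at $x$.

**Lemma 5.** *Let $D$ be sufficiently large in terms of $n$ and $M$. Consider a randomized algorithm that makes at most $10^{-4}n(M-1)$ base queries. For some regular table, its output satisfies $\min_m\varphi_m\ge2K$ with probability at most $1/4$.*

*Proof.* Let every entry of column $1$ be one fixed unit vector. Draw all other entries independently from $\mathcal N(0,(n/D)I)$. With probability tending to one as $D\to\infty$, the table is regular and
$$\Big\|\sum_{i\in J}V_{i,m}\Big\|\le2\sqrt{n|J|}\quad\text{for all }J\subset\{1,\dots,n\}\text{ and }m\ge2.\tag{7}$$

Say that $x$ *hits* stage $m$ if $\langle v_m,u\rangle>\|u\|/20$ or $\langle v_m,w_m\rangle>\|w_m\|/20$. If it does not, then $\varphi_m<0$, and $\Gamma_m$ vanishes together with its gradient. The $m$-th term $P(\cdot)$ then vanishes near $x$, and no $\pi_j$ depends on the particular negative value of $\varphi_m$. So the answer at $x$ is unchanged if $v_m$ is replaced by $0$ in $\varphi_m$ and $\Gamma_m$.

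Run the algorithm against the following simulator. Initially only stage $1$ is *open*, and its column is revealed. On a query $(i,x)$, the simulator replaces $v_m$ by $0$ for every unopened stage. At most one of the resulting weights $\pi_m$ is nonzero near $x$. The simulator reveals the corresponding entry $V_{i,m}$ and answers. If more than $10^{-4}n$ entries of that column have now been revealed, it opens the stage and reveals the whole column.

The query budget leaves at least one stage unopened at the end. The simulated and true runs agree until a query hits an unopened stage.

Fix a query or the output of the simulated run, and a stage $m$ that is unopened at that time. Split $\bar V_m$ into the contributions of revealed and unrevealed entries. By (7), the first has norm at most $0.02$. Given the history, the second is a centered Gaussian with covariance at most $I/D$. Its inner product with a unit vector determined by the history exceeds $0.01$ with probability at most $e^{-D/20000}$.

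Since $0.03/0.99<1/20$, a union bound shows that, with probability tending to one, no query and no output hits an unopened stage. In that event the true output has some $\varphi_m<0$. Averaging over regular tables proves the lemma. ∎

## D Proof of Theorem 2

Put $\kappa=10^{-3}$. Fix $\epsilon\le1$, with $n,N\le\epsilon^{-2}$ in the finite-sum cases. It suffices to prove the bounds for accuracy $\kappa\epsilon/2$, using instances that satisfy the assumptions up to a universal factor $C\ge1$. Indeed, replacing $g_\xi$ by $g_\xi/C$ and $f_\eta$ by $f_\eta(C\,\cdot)/C^3$ restores the assumptions and divides $F$ by $C^3$. Changing $\epsilon$ by a constant factor changes the claimed bounds by a constant factor.

### D.1 The Ramp

Each instance has a length unit $\ell$ and a value of $K$ with $\epsilon\ell K\le K_0$. Set
$$M=1+\lceil1/(\epsilon\ell K)\rceil,\qquad R=C_1KM,$$
where $C_1$ is a sufficiently large universal constant. Then $\epsilon\ell R=\Theta(1)$.

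Add a scalar variable $t$. With $X=\sqrt M$, define
$$\chi(t)=S(t/R),\qquad U(t,x)=\int_0^t\big(S(s/R-1)-1\big)ds+4\kappa X\,h(x/X).$$
The function $U$ is $\mathcal O(1)$-Lipschitz and $\mathcal O(1/X+1/R)$-smooth. It satisfies $\partial_tU=-1$ for $t\le R$ and $\|\nabla_xU\|\le4\kappa$ everywhere. Moreover,
$$\langle\nabla_xU,x\rangle>\kappa\|x\|\quad\text{whenever }\|x\|>X.\tag{8}$$
Our three objectives are
$$W_1=U+\chi\,\psi_{\Lambda^2R}(H(x)),$$
$$W_2=U+A(x)-\big\langle\bar s(x),\psi_a(\chi\psi_R(u))\big\rangle,$$
$$W_3=U+H(\chi\psi_R(x)).$$
By Lemma 3, each satisfies $W_k(0)-\inf W_k=\mathcal O(R)$.

**Lemma 6.** *For a regular table and $k\in\{1,2,3\}$, $\|\nabla W_k(t,x)\|\le\kappa$ implies $\|\nabla H(x)\|\le1/200$.*

*Proof.* In each case we show that $\partial_t(W_k-U)\le1/2$. This forces $t>R$, where $\chi=1$. We also show that the added clips are inactive. Then $W_k=U+H$ near $(t,x)$, so $\|\nabla H(x)\|\le5\kappa$.

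*Case $k=1$.* If $\|x\|\le X$, then $H(x)=\mathcal O(M)$ by Lemma 3. If $\|x\|>X$, then (8) forces $\langle\nabla H,x\rangle<0$, and (5) gives $H(x)\le\mathcal O(KM)$. In both cases $|H(x)|\le R/4$ for large $C_1$. The clip is inactive and $\chi'H\le3/8$.

*Case $k=2$.* The gradient $\nabla_uW_2$ is $4\rho(u/a)$ plus terms of total norm at most $4\kappa+1/200+1.01$. Hence $\|u\|<a$ and both clips are inactive. Also $|\chi'\langle\bar s,u\rangle|\le2a/R\le1/2$.

*Case $k=3$.* Let $\hat x=\psi_R(x)$ and $\nu=\langle\nabla H(\chi\hat x),\hat x\rangle$, so that $\partial_t(W_3-U)=\chi'\nu$. If $\|x\|\le X$, then $\nu=\mathcal O(M)\le R/4$. If $\|x\|>X$, then (8) forces $\nu<0$, because $\psi_R'(x)x$ is a positive multiple of $\hat x$. In both cases $\chi'\nu\le3/8$, so $t>R$.

If $\|x\|\ge R$, then $\langle\nabla H(\hat x),\hat x\rangle=\nu<0$. Item 4 of Lemma 3 then gives $\|\hat x\|=\mathcal O(KM)<R$, which is a contradiction. Hence the clip is inactive. ∎

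### D.2 Three Compositions

The optimization variable is $\ell(t,x)$, the initial point is $0$, and $F=\epsilon\ell W_k$. Thus $\nabla F=\epsilon\nabla W_k$, and the initial gap is $\mathcal O(1)$. All derivatives of $g_i$ below are taken in the optimization variable.

In each instance, one base query suffices to answer an oracle call. By Markov's inequality, accuracy $\kappa\epsilon/2$ gives $\|\nabla W_k\|\le\kappa$ with probability at least $1/2$. Lemmas 4–6 therefore show that a table with $n$ rows forces
$$\Omega(nM)=\Omega\Big(\frac n{\epsilon\ell K}\Big)\tag{9}$$
calls. The bound also applies online, with the uniform distribution on the components, since a finite-sum algorithm can draw the indices itself.

Instances 1 and 3 have $K=K_0$ and $\ell\ge\epsilon^3$. In both, $\epsilon\ell U$ is $\mathcal O(\epsilon)$-Lipschitz and has smoothness
$$\mathcal O\big(\epsilon/(\ell\sqrt M)\big)=\mathcal O\big(\sqrt{\epsilon^3/\ell}\big)=\mathcal O(1).$$

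**Instance 1: noise in the inner Jacobians.** Let $n\le\Lambda^2\epsilon^{-2}$, $K=K_0$ and $\ell=\sqrt n\epsilon/\Lambda\le1$. Define
$$g_i=\Big(\epsilon\ell U,\ \ \Lambda\chi,\ \ \frac{\epsilon\ell}\Lambda H_i\Big),\qquad f(y)=y_1+\psi_\Lambda(y_2)\,\psi_{\epsilon\ell R\Lambda}(y_3).$$
Then $F=\epsilon\ell W_1$, and $f$ does not depend on the table. We check the assumptions.

- Both clipping radii are $\Theta(\Lambda)$, so $f$ is $\mathcal O(\Lambda)$-Lipschitz and $\mathcal O(1)$-smooth. Initially $y_2=0$ and $y_3=\mathcal O(1)$, so $\nabla f=\mathcal O(1)$ there.
- The second coordinate has gradient $\mathcal O(\Lambda\epsilon)=\mathcal O(G)$ and smoothness $\mathcal O(\Lambda\epsilon^2)=\mathcal O(1)$, by (1). Its initial gradient is zero.
- The mean of the third coordinate has gradient $\mathcal O(\epsilon\sqrt M/\Lambda)=\mathcal O(1)$. Each component has smoothness $\mathcal O(\epsilon\sqrt n/(\ell\Lambda))=\mathcal O(1)$. Its deviation from the mean is $\mathcal O(\ell^2)$ in value and $\mathcal O(\ell)$ in gradient.

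Bound (9) is $\Omega(\sqrt n\Lambda\epsilon^{-2})$. Taking $n=\lfloor\Lambda^2\epsilon^{-2}\rfloor$ gives $\Omega(\Lambda^2\epsilon^{-3})$ online.

**Instance 2: noise in the inner values.** Let $n\le G^2\epsilon^{-2}$ and $\omega=\sqrt n\epsilon/G\in[\epsilon^2,1]$. Take $\ell=\epsilon$ and $K=K_0\sqrt\omega/\epsilon\ge K_0$. Define
$$g_i=\Big(\epsilon^2(U+A),\ \ \frac\epsilon Gs_i,\ \ G\epsilon\,\chi\psi_R(u)\Big),\qquad f(y)=y_1-\big\langle\psi_{aG\epsilon}(y_2),\psi_{aG\epsilon}(y_3)\big\rangle.$$
The mean of the second block has norm at most $1.01\epsilon/G<aG\epsilon$, so $F=\epsilon^2W_2$. The function $f$ does not depend on the table. It is $\mathcal O(1)$-Lipschitz and $\mathcal O(1)$-smooth, because its two clipping radii are equal and $G\epsilon\le1$.

- The first coordinate has gradient $\mathcal O(\epsilon\sqrt M)=\mathcal O(1)$ and smoothness $\mathcal O(1)$.
- The second block is $\mathcal O(\omega)$. In the Frobenius norm, its Jacobian is $\mathcal O(\omega/(\epsilon K))=\mathcal O(1)$, with Lipschitz constant $\mathcal O(\omega/(\epsilon K)^2)=\mathcal O(1)$.
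- The third block is free of noise. Its Jacobian is $\mathcal O(G)$ and vanishes initially. Its smoothness is $\mathcal O(G/(\ell R))=\mathcal O(G\epsilon)=\mathcal O(1)$.

Bound (9) is $\Omega(n/(\epsilon\sqrt\omega))=\Omega(n^{3/4}\sqrt G\epsilon^{-3/2})$. Taking $n=\lfloor G^2\epsilon^{-2}\rfloor$ gives $\Omega(G^2\epsilon^{-3})$ online.

**Instance 3: noise in the outer gradients.** Use a table with $N\le G^2\epsilon^{-2}$ rows, and take $K=K_0$ and $\ell=\sqrt N\epsilon/G^2$. Define
$$g=\big(\epsilon\ell U,\ \ G\ell\,\chi\psi_R(x)\big),\qquad f_k(y)=y_1+\epsilon\ell\,H_k\big(y_2/(G\ell)\big).$$
Then $F=\epsilon\ell W_3$, and $g$ does not depend on the table. As above, $g$ is $\mathcal O(G)$-Lipschitz and $\mathcal O(1)$-smooth, and its initial Jacobian is $\mathcal O(1)$. Each $f_k$ has gradient
$$\mathcal O\big(1+\epsilon(\sqrt M+\sqrt N)/G\big)=\mathcal O(1)$$
and smoothness $\mathcal O(\epsilon\sqrt N/(G^2\ell))=\mathcal O(1)$.

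Bound (9) is $\Omega(\sqrt NG^2\epsilon^{-2})$. Taking $N=\lfloor G^2\epsilon^{-2}\rfloor$ gives $\Omega(G^3\epsilon^{-3})$ online.

Instances 1 and 2 apply to all four problems, and Instance 3 applies to $(\Sigma^2)$ and $(\mathbb E^2)$. A level without noise is represented by identical components. The largest of three bounds is at least a third of their sum, which proves the theorem. ∎

## E Proof of Theorems 3 & 4

### E.1 Local Variance Bounds

Here $G=\epsilon^{-1}$ and $\Lambda=\epsilon^{-2}$.

**Upper bound.** Take $b=b'=\lceil\epsilon^{-8}\rceil$, and let $\tau=\tau'$ be the least power of two that is at least $T$. The proof of Lemma 2 then uses variance bounds only at $t=0$. The standard deviation of $\nabla f_\eta(\widetilde g_0)$, given $\widetilde g_0$, is at most $1+\|e_0\|$, so the lemma still applies. Since $\delta=\delta'=\mathcal O(1/\epsilon)$, it gives (3) with $\mathcal O(\epsilon^{-8})$ calls. The rest of Appendix B is unchanged.

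**Lower bound.** Use Instance 1 with $n=\lfloor\epsilon^{-8}\rfloor$. Now $\ell\le1/\epsilon$, so $\epsilon\ell K\le K_0$ still holds. The condition $\ell\le1$ was needed only for Assumptions 2 and 3. All components agree near the initial point by Lemma 3, so the variances there are zero. Lemmas 4–6 give $\Omega(n)=\Omega(\epsilon^{-8})$. ∎

### E.2 Multiple Levels

In this subsection constants may depend on $q$, and we put $\Lambda=\epsilon^{2-2^q}$. The claimed rates are $\sqrt n\Lambda\epsilon^{-2}$ and $\Lambda^2\epsilon^{-3}$.

**Upper bound.** The mapping $g$ sends the ball of Lemma 1 into the ball $Y$ of radius $6\epsilon^{-2}$ about $g(x_0)$. By induction, on inputs from $Y$ the argument of $f^{(j)}$ stays within $\mathcal O(\epsilon^{-2^{j-1}})$ of its initial value. So the Jacobian of $f^{(j)}$ is bounded there by $J_j=\mathcal O(\epsilon^{-2^{j-1}})$. On $Y$, the function $f$ therefore has gradient at most $\prod_jJ_j=\mathcal O(\Lambda)$ and smoothness at most
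$$\sum_{k=2}^q\Big(\prod_{j>k}J_j\Big)\Big(\prod_{2\le j<k}J_j\Big)^2=\mathcal O(\epsilon^{4-2^q})=\mathcal O(\epsilon^2\Lambda).$$
Thus $F$ is $\mathcal O(\Lambda)$-smooth on the ball of Lemma 1.

Run Algorithm 1 with $L$ equal to a large multiple of $\Lambda$. Replace $\Pi(\widetilde f'_t)$ by the gradient of $f$ at the projection of $\widetilde g_t$ onto $Y$. The expected gradient error is then $\mathcal O(\Lambda\bar E+\epsilon\Lambda\bar e)$.

For finite sums take $b=n$ and $\delta=\Theta(\sqrt n\epsilon/\Lambda)$, which is $\mathcal O(1)$. Online take $b=\lceil\Lambda^2\epsilon^{-2}\rceil$ and $\delta=\Theta(1)$. Lemma 2 gives the claimed counts and a gradient error of $\mathcal O(\epsilon)$. The descent argument of Appendix B applies.

**Lower bound.** Use $K$, $\ell$ and $g_i$ from Instance 1 with the present $\Lambda$, but with second coordinate $\epsilon^{-2}\chi$. In $U$, take $X=\max\{\sqrt M,\epsilon/\ell\}$, which keeps $\epsilon\ell U$ $\mathcal O(1)$-smooth. Let
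$$f^{(j)}(y)=(y_1,\ y_2^2,\ y_2y_3)\quad(2\le j<q),\qquad f^{(q)}(y)=y_1+y_2y_3.$$
The checks for Instance 1 show that the required assumptions hold up to constants. Rescaling the outputs of successive levels removes these constants. We have $F=\epsilon\ell W$, where
$$W=U+\chi^kH,\qquad k=2^{q-1}-1.$$

Suppose that $\|\nabla W\|\le\kappa$. We claim that $(\chi^k)'H\le\mathcal O(M)/R$, with a constant independent of $C_1$. By (5), there is a constant $C_0$ such that $H>C_0M$ implies $\langle\nabla H,x\rangle\ge H/2$. The claim is immediate if $H\le C_0M$.

If $H>C_0M$, then $\langle\nabla_xW,x\rangle\le\kappa\|x\|$ and (8) give $\|x\|\le X$ and $\chi^kH\le X$. Lemma 3 gives $H=\mathcal O(\sqrt MX)$. Using $(S')^2\le12S$, we obtain
$$R(\chi^k)'H=\mathcal O(\chi^{k-1/2}H)=\mathcal O\big((\chi^kH)^{1-\frac1{2k}}H^{\frac1{2k}}\big)=\mathcal O\big(XM^{\frac1{4k}}\big).$$
If $X=\sqrt M$, this is $\mathcal O(M)$. Otherwise $X=\epsilon/\ell=\mathcal O(\epsilon^2M)$. Since $M=\mathcal O(\epsilon^{-2^q})$ and $2^q\le4k$, we have $M^{1/(4k)}=\mathcal O(1/\epsilon)$, and the claim follows again.

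For large $C_1$, the claim forces $t>R$. Hence $\|\nabla H(x)\|\le1/200$, and (9) gives $\Omega(\sqrt n\Lambda\epsilon^{-2})$. Taking $n=\lfloor\Lambda^2\epsilon^{-2}\rfloor$ gives $\Omega(\Lambda^2\epsilon^{-3})$ online. ∎
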